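# A Short Proof of the Generalization Bound for SGD based on Incomplete $U$-statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

When the empirical risk is an average over tuples of observations, Stochastic Gradient Descent (SGD) can be run on a few tuples drawn with replacement at each step. Papa, Clémençon and Bellet bounded the excess risk of this algorithm in expectation and with high probability. We give a short proof of their theorem from textbook inequalities. The mean and the log-Laplace transform of the squared distance to the empirical minimizer obey the same scalar recursion, so one induction controls both. A single Chernoff bound then handles the optimization and estimation errors together. The proof covers all the original step sizes and halves the complexity term. The printed statement needs three corrections, concerning a transient term and two constants, and we show by counterexamples that none can be avoided.

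## 1 Introduction

In ranking, metric learning and clustering, the loss is evaluated on tuples of observations. The empirical risk is then a $U$-statistic, usually with too many terms for its gradient to be computed. Papa, Clémençon and Bellet [15] analyzed the SGD algorithm that estimates this gradient from $B$ tuples sampled with replacement. Their main result, Theorem 2 of [15], bounds the excess risk after $t$ steps by an optimization term of order $1/(Bt^\beta)$ and an estimation term governed by a VC dimension.

The proof in [15], the only one we know, first unrolls a mean-square recursion taken from [1]. It then unrolls a pathwise recursion, extracts three martingales and applies Azuma's inequality to each. The resulting weighted sums are estimated separately for $\beta<1$ and $\beta=1$, with three further subcases when $\beta=1$. Union bounds combine these estimates with a quoted deviation inequality for $U$-processes (see [10, 9]).

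Other techniques for the optimization error have appeared since. The closest to ours is that of Harvey, Liaw, Plan and Randhawa [12], who propagate a moment generating function along the iterations (see also [7]). Chandak [6] obtains mean-square and tail bounds from a common auxiliary sequence, while Zhu, Heath and Mitra [16] simplify the analysis by modifying the algorithm. These works seek sharper optimization tails than the one in [15]. They do not address the estimation error of a $U$-statistic or the gradient variance at a data-dependent minimizer.

In this paper, we borrow the idea of a recursive Laplace bound from [12] and observe that here it requires no separate analysis. After one use of Jensen's inequality, the log-Laplace transform at a fixed argument satisfies the recursion already solved for the mean. (Convexity of this transform is also exploited in [11].) The resulting bound is uniform in the data, so it can be added to the corresponding bound for the estimation error. This removes the martingale decomposition, the weighted sums with their subcases, and the union bounds. We also prove the variance and $U$-process estimates, so that no result of [15] or of the SGD literature is assumed.

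Section 2 fixes the setting. Section 3 studies the optimization error, and Section 4 states the theorem and compares it with the printed version. Section 5 gives the counterexamples and Section 6 concludes. Complete proofs are in the Appendix.

## 2 Background and Problem Setup

We write $\|\cdot\|$ for the Euclidean norm, $\nabla$ for the gradient in $\theta$, and $\mathbb E_{\mathbf n}$ for expectation given the data.

### 2.1 Stochastic Minimization of a $U$-statistic

Consider $K$ independent i.i.d. samples, the $k$-th having size $n_k\ge d_k$ and distribution $F_k$. Let $\Lambda$ be the set of all ways to select $d_k$ distinct indices from sample $k$, for every $k$. Each $I\in\Lambda$ determines a tuple $\mathbf X_I$ with law $\mu=\bigotimes_k F_k^{\otimes d_k}$. For a loss $H(\mathbf x;\theta)$, symmetric in the arguments coming from each sample and with $\theta\in\Theta\subset\mathbb R^q$, set

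$$
L(\theta)=\mathbb E H(\mathbf X_I;\theta),\qquad
\widehat L_{\mathbf n}(\theta)=\frac1{\#\Lambda}\sum_{I\in\Lambda}H(\mathbf X_I;\theta),\qquad
\kappa=\min_k\lfloor n_k/d_k\rfloor .
$$

From a deterministic point $\theta_1\in\Theta$, the algorithm computes

$$
\theta_{t+1}=\theta_t-\gamma_t g_t(\theta_t),\qquad
g_t(\theta)=\frac1B\sum_{j=1}^B\nabla H(\mathbf X_{I_{t,j}};\theta), \tag{1}
$$

where the $I_{t,j}$ are uniform on $\Lambda$, independent of each other and of the data.

### 2.2 Assumptions and Classical Inequalities

We work in the setting of [15].

$\mathbf A_1$ The set $\Theta$ is convex, each $\nabla H(\mathbf x;\cdot)$ is $l$-Lipschitz, and $\widehat L_{\mathbf n}$ is $\alpha$-strongly convex for a deterministic $\alpha>0$. The functions $L$ and $\widehat L_{\mathbf n}$ have minimizers $\theta^*$ and $\theta^*_{\mathbf n}$, with $\nabla\widehat L_{\mathbf n}(\theta^*_{\mathbf n})=0$.

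$\mathbf A_2$ The steps are $\gamma_t=\gamma_1/t^\beta$ with $\gamma_1>0$, where either $1/2<\beta<1$, or $\beta=1$ and $\gamma_1>1/(2\alpha)$. The iterates remain in $\Theta$.

$\mathbf A_3$ The losses form a VC major class: the sets $\{\mathbf x:H(\mathbf x;\theta)>u\}$, for $\theta\in\Theta$ and $u\in\mathbb R$, have VC dimension at most $V$. Moreover,

$$
\mathcal M_\Theta=\sup_{\mathbf x,\theta}|H(\mathbf x;\theta)|<\infty,\qquad
\mathcal N_\Theta=\sup_\theta\mathbb E\|\nabla H(\mathbf X_I;\theta)-\nabla L(\theta)\|^2<\infty .
$$

**Remark 1.** Two of these conditions are used in [15] without being listed in the theorem. The iterates must lie in $\Theta$, since $H$ is defined only there and the risk decomposition takes a supremum over $\Theta$. Stationarity of $\theta^*_{\mathbf n}$ is invoked in the supplement, and in fact follows from the other conditions (Remark 3).

We put

$$
R=\sup H-\inf H,\qquad \eta_\kappa=\sqrt{\frac{2V\log(1+\kappa)}{\kappa}} .
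$$

Thus $R\le2\mathcal M_\Theta$ always, and $R\le\mathcal M_\Theta$ for nonnegative losses. By continuity, suprema over $\Theta$ may be taken over a countable dense subset.

We use four textbook facts (see [4, 5]). Below, the $\varepsilon_i$ are independent uniform signs, independent of everything else.

1. *Hoeffding's lemma.* If $\xi$ lies in an interval of length $w$, then $\log\mathbb Ee^{\lambda\xi}\le\lambda\mathbb E\xi+\lambda^2w^2/8$.
2. *Bounded differences.* If $\xi$ is a function of $\kappa$ independent variables, and changing one of them changes $\xi$ by at most $w$, then $\log\mathbb Ee^{\lambda\xi}\le\lambda\mathbb E\xi+\kappa\lambda^2w^2/8$.
3. *Symmetrization.* For i.i.d. $Y_i$ and a countable, uniformly bounded class of functions, $\mathbb E\sup_f\sum_i(\mathbb Ef(Y_i)-f(Y_i))\le2\,\mathbb E\sup_f\sum_i\varepsilon_if(Y_i)$.
4. *Sauer's lemma and the finite maximal inequality.* A set $S\subset\{-1,1\}^\kappa$ of VC dimension at most $V$ satisfies $\#S\le(1+\kappa)^V$ and $\mathbb E\max_{s\in S}\sum_i\varepsilon_is_i\le\sqrt{2\kappa\log\#S}\le\kappa\eta_\kappa$.

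## 3 Analysis of SGD based on Incomplete $U$-statistics

The constants $c_0,c_1,c,C,D$ in our results depend only on $(l,\alpha,\gamma_1,\beta)$.

### 3.1 Gradient Variance at the Empirical Minimizer

The batch size enters through $v_{\mathbf n}=\mathbb E_{\mathbf n}\|g_1(\theta^*_{\mathbf n})\|^2$. Since $\theta^*_{\mathbf n}$ depends on the data, a variance bound at a fixed $\theta$, such as Proposition 1 of [15], does not apply to it directly. The standard perturbation bound for the minimizer of a strongly convex function supplies the missing step.

**Proposition 1.** *Under $\mathbf A_1$ and $\mathbf A_3$, we have $\mathbb Ev_{\mathbf n}\le(1+l/\alpha)^2\mathcal N_\Theta/B$.*

### 3.2 A Conditional Analysis through a Single Recursion

Define

$$
\tau_t=\max(1-2\alpha\gamma_t,0),\qquad \rho_t=\tau_t+2l^2\gamma_t^2,\qquad \pi_t=\prod_{s<t}\rho_s .
$$

The step sizes are handled by the following form of Chung's lemma [8], proved by the usual induction (*cf.* [14]).

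**Lemma 1.** *For the steps in $\mathbf A_2$, we have $\pi_t=o(t^{-\beta})$. Moreover, there is a constant $c_0$ such that, for every $b\ge0$ and every sequence satisfying*

$$
u_{t+1}\le\rho_tu_t+b\gamma_t^2\qquad(t\ge1), \tag{2}
$$

*we have $u_t\le\pi_tu_1+c_0b\gamma_t$ for all $t\ge1$.*

Let $Z_t=\|\theta_t-\theta^*_{\mathbf n}\|^2$. It is classical that $\mathbb E_{\mathbf n}Z_t$ satisfies a recursion of the form (2), see [1]. So does $\log\mathbb E_{\mathbf n}e^{\lambda Z_t}$, and the two bounds below follow together.

**Proposition 2.** *Under $\mathbf A_1$–$\mathbf A_3$, there is a constant $c_1$ such that, for all $t\ge1$ and $\lambda\ge0$,*

$$
\mathbb E_{\mathbf n}Z_t\le\pi_tZ_1+2c_0v_{\mathbf n}\gamma_t,\qquad
\log\mathbb E_{\mathbf n}e^{\lambda Z_t}\le\frac{c_1(\lambda R+\lambda^2R^2)}{t^\beta}.
$$

## 4 Generalization Bounds

Let $\Delta_t=L(\theta_t)-L(\theta^*)\ge0$. We use a one-sided version of the decomposition in [3, 15]. Set

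$$
W=\sup_{\theta\in\Theta}\big\{L(\theta)-\widehat L_{\mathbf n}(\theta)\big\}+\widehat L_{\mathbf n}(\theta^*)-L(\theta^*).
$$

The definition of $W$, the minimality of $\theta^*_{\mathbf n}$ and smoothness give

$$
\Delta_t\le W+\widehat L_{\mathbf n}(\theta_t)-\widehat L_{\mathbf n}(\theta^*_{\mathbf n})\le W+\frac l2Z_t. \tag{3}
$$

We control $W$ by Hoeffding's blocking argument [13], as in [10, 9], and by integration over level sets, a standard device for VC major classes (see [2]).

**Proposition 3.** *Under $\mathbf A_1$ and $\mathbf A_3$, for all $\lambda\ge0$,*

$$
\mathbb EW\le R\eta_\kappa,\qquad \log\mathbb Ee^{\lambda W}\le\lambda R\eta_\kappa+\frac{\lambda^2R^2}{2\kappa}.
$$

Inserting the three propositions into (3) yields the theorem.

**Theorem 1.** *Assume $\mathbf A_1$–$\mathbf A_3$ and let $a_1=\mathbb EZ_1$. There are constants $C$ and $D$, depending only on $(l,\alpha,\gamma_1,\beta)$, such that for all $\mathbf n$, $B\ge1$ and $t\ge1$,*

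$$
\mathbb E\Delta_t\le\frac{C\mathcal N_\Theta}{Bt^\beta}+\frac l2a_1\pi_t+R\eta_\kappa, \tag{4}
$$

*where $\pi_t=o(t^{-\beta})$. For each such $\mathbf n,B,t$ and each $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\Delta_t\le R\left\{\sqrt{\frac{D\log(2/\delta)}{t^\beta}}+\eta_\kappa+\sqrt{\frac{2\log(1/\delta)}{\kappa}}\right\}. \tag{5}
$$

For comparison, Theorem 2 of [15] states the bounds

$$
\mathbb E\Delta_t\le\frac{C\mathcal N_\Theta}{Bt^\beta}+4\mathcal M_\Theta\eta_\kappa, \tag{6}
$$

$$
\Delta_t\le\frac{C\mathcal N_\Theta}{Bt^\beta}+\sqrt{\frac{D_\beta\log(2/\delta)}{t^\beta}}+4\mathcal M_\Theta\eta_\kappa+2\mathcal M_\Theta\sqrt{\frac{\log(4/\delta)}{\kappa}}, \tag{7}
$$

with constants said to depend on $l,\alpha,\gamma_1,a_1$. Our complexity term is at most half of theirs, and (5) shows that the first term of (7) can be omitted. For nonnegative losses, (5) implies (7) with $D_\beta=D\mathcal M_\Theta^2$.

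Read literally, however, (6) and (7) are false. Theorem 1 makes the following three corrections, each of which is shown to be necessary in Section 5.

1. **The initial condition.** The term $a_1\pi_t$ belongs to the $o(t^{-\beta})$ remainder that appears in Proposition 2 of [15] and is dropped in (6). If $\mathcal N_\Theta>0$, then (4) gives (6) for all large $t$ after doubling $C$. It gives (6) for all $t$ if $C$ may depend on $a_1B/\mathcal N_\Theta$.
2. **The scale of the loss.** The constant $D_\beta$ must depend on this scale. In the proof given in [15] it does, through bounds on the gradients and the iterates.
3. **Signed losses.** If $H$ takes both signs, (5) gives (7) with the last coefficient $2$ replaced by $2\sqrt2$. No smaller coefficient is valid in general.

**Remark 2.** Proposition 2 only uses that the maps $g_t$ are $l$-Lipschitz and, given the data, i.i.d. and unbiased. Theorem 1 therefore holds for any such estimator, with $\mathbb Ev_{\mathbf n}$ in place of $\mathcal N_\Theta/B$. This includes complete $U$-statistics on subsamples. The proof also applies under $\mathbf A_1$ when (1) is followed by projection onto a closed $\Theta$, since projection is nonexpansive. In that case the gradient bound $G$ in (9) becomes a hypothesis for (5), and $D$ also depends on $G^2/R$.

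## 5 Counterexamples

These examples play no role in the proof of Theorem 1. All satisfy $\mathbf A_1$–$\mathbf A_3$ with convex losses, $K=d_1=B=1$, $\kappa=n$ and $V=2$.

**The initial condition.** Take $\Theta=[-1,1]$, $H(x;\theta)=\theta^2/2$, $\theta_1=1$ and $\gamma_t=3/(4t)$. Then $\mathcal N_\Theta=0$ and $\Delta_2=1/32$. The right side of (6) tends to $0$ as $n\to\infty$, whatever $C$ is.

**The scale of the loss.** For an integer $s$, let $X$ be uniform on $\{-s,s\}$. Take $n=s^2$, $\Theta=[-s,s]$, $H(x;\theta)=(\theta-x)^2/2$, $\theta_1=0$ and $\gamma_t=1/t$. Then $l=\alpha=\gamma_1=a_1=1$, while $\mathcal N_\Theta=s^2$ and $\mathcal M_\Theta=2s^2$.

Suppose that $C$ and $D_\beta$ do not depend on $s$, and fix $t>\max(2C,1)$ and $\delta=2^{-t}$. The iterate $\theta_t$ is the mean of the first $t-1$ draws. These all agree with probability at least $2^{2-t}>\delta$, in which case $\Delta_t=s^2/2$. The right side of (7) is $(C/t+o(1))s^2$ as $s\to\infty$, so (7) fails.

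**Signed losses.** We show that (7) fails with any positive last coefficient $A<2\sqrt2$. Choose $b\in(0,1)$ so small that $A\sqrt{-\frac12\log(1-b^2)}<2b$, and let $X\in\{-1,1\}$ have mean $b$. For $n=2k+1$, the sample mean $\bar X$ is negative with probability

$$
p\ge\binom nk2^{-n}(1+b)^k(1-b)^{k+1}\ge\frac{(1-b)(1-b^2)^k}{n+1}.
$$

With $\delta=p/2$, we can thus fix $n$ such that $\omega:=4\eta_n+A\sqrt{\log(4/\delta)/n}<2b$.

For an even $m\ge2$, take $\Theta=[-1,1]$, $\theta_1=0$ and

$$
H(x;\theta)=\frac{\theta^2+\theta^m}{m}-x\theta,\qquad\gamma_t=\frac1{mt^{3/4}} .
$$

Here $\alpha=2/m$, $l=m$ and $\mathcal M_\Theta\le1+2/m$. Each update map is nondecreasing and moves both endpoints inward, so it preserves $\Theta$.

If $\bar X<0$, then $\bar X\le-1/n$, and $\widehat L_{\mathbf n}(\theta^*_{\mathbf n})\le\widehat L_{\mathbf n}(-1)$ forces $\theta^*_{\mathbf n}\le-1+2n/m$. On this event,

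$$
L(\theta^*_{\mathbf n})-L(\theta^*)\ge L(\theta^*_{\mathbf n})-L(1)\ge2b-2(n+1)/m .
$$

Fix $m$ so large that this exceeds $\mathcal M_\Theta\omega$. As $t\to\infty$, the claimed bound tends to $\mathcal M_\Theta\omega$, while $\theta_t\to\theta^*_{\mathbf n}$ in probability by Proposition 2. The bound is therefore violated with probability at least $2\delta-o(1)$, whatever $C$ and $D_\beta$ are.

## 6 Conclusion and Perspectives

Both generalization bounds of [15], with the corrections they require, follow from one scalar recursion, a comparison of the empirical and true minimizers, and a blocking argument. The optimization term in (5) has the same order $t^{-\beta/2}$ as in [15]. Letting the Laplace parameter grow with $t$, in the spirit of [12], is a natural way to seek a sharper tail that also displays the benefit of a large $B$.

## Appendix - Technical Proofs

### Proof of Proposition 1

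Let $I$ be uniform on $\Lambda$ and independent of the data, and write $\|\xi\|_{L^2}=(\mathbb E\|\xi\|^2)^{1/2}$. Put $e=\theta^*-\theta^*_{\mathbf n}$ and $\zeta=\nabla H(\mathbf X_I;\theta^*)-\nabla L(\theta^*)$, so that $\|\zeta\|_{L^2}^2\le\mathcal N_\Theta$. Strong convexity and the optimality condition $\langle\nabla L(\theta^*),e\rangle\le0$ give

$$
\alpha\|e\|^2\le\langle\nabla\widehat L_{\mathbf n}(\theta^*),e\rangle\le\langle\mathbb E_{\mathbf n}\zeta,e\rangle,
$$

whence $\|e\|_{L^2}\le\|\zeta\|_{L^2}/\alpha$. The vector $\xi=\nabla H(\mathbf X_I;\theta^*_{\mathbf n})$ is centered given the data, so subtracting a constant cannot decrease its $L^2$ norm:

$$
\|\xi\|_{L^2}\le\|\xi-\nabla L(\theta^*)\|_{L^2}\le\|\zeta\|_{L^2}+l\|e\|_{L^2}\le(1+l/\alpha)\sqrt{\mathcal N_\Theta}.
$$

Finally, $g_1(\theta^*_{\mathbf n})$ averages $B$ conditionally independent copies of $\xi$, so $\mathbb Ev_{\mathbf n}=\|\xi\|_{L^2}^2/B$. $\square$

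### Proof of Lemma 1

For large $t$, we have $\rho_t=1-2\alpha\gamma_t+2l^2\gamma_t^2$. As $\sum\gamma_t^2<\infty$, it follows that $\pi_t=O(\exp(-2\alpha\sum_{s<t}\gamma_s))$. This is $O(t^{-2\alpha\gamma_1})$ if $\beta=1$ and decays faster than any power otherwise, so $\pi_t=o(t^{-\beta})$.

Let $w_1=0$ and $w_{t+1}=\rho_tw_t+\gamma_t^2$. Since $\rho_t\ge0$, (2) gives $u_t\le\pi_tu_1+bw_t$, and it remains to show $w_t\le c_0\gamma_t$. From $\gamma_{t+1}\ge(1-\beta/t)\gamma_t$ we get, for large $t$,

$$
\frac{\gamma_{t+1}-\rho_t\gamma_t}{\gamma_t^2}\ge2\alpha-\frac{\beta}{t\gamma_t}-2l^2\gamma_t .
$$

By $\mathbf A_2$ the right side has a positive limit. Hence there are $t_0$ and $c_0$ such that the left side is at least $1/c_0$ for $t\ge t_0$. Enlarge $c_0$ so that $w_t\le c_0\gamma_t$ for $t\le t_0$. For $t\ge t_0$, induction gives $w_{t+1}\le c_0\rho_t\gamma_t+\gamma_t^2\le c_0\gamma_{t+1}$. $\square$

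### Proof of Proposition 2

Let $\mathbb E_t$ denote expectation given the data and the draws before step $t$. Expanding the square in (1) and using $\langle\nabla\widehat L_{\mathbf n}(\theta_t),\theta_t-\theta^*_{\mathbf n}\rangle\ge\alpha Z_t$, we obtain

$$
\mathbb E_tZ_{t+1}\le\tau_tZ_t+\gamma_t^2\,\mathbb E_t\|g_t(\theta_t)\|^2. \tag{8}
$$

*The mean.* Since $g_t$ is $l$-Lipschitz, $\mathbb E_t\|g_t(\theta_t)\|^2\le2l^2Z_t+2v_{\mathbf n}$. So $\mathbb E_{\mathbf n}Z_t$ satisfies (2) with $b=2v_{\mathbf n}$, and Lemma 1 gives the first bound.

*The Laplace transform.* By strong convexity, $\Theta$ lies within distance $r=\sqrt{2R/\alpha}$ of $\theta^*_{\mathbf n}$. As $\theta_1,\theta_2\in\Theta$, we have $\|g_1(\theta_1)\|\le2r/\gamma_1$ almost surely. The same holds for $g_t(\theta_1)$, which has the same law. Therefore

$$
\|g_t(\theta_t)\|\le G:=2r(l+1/\gamma_1),\qquad |Z_{t+1}-Z_t|\le2r\|\theta_{t+1}-\theta_t\|\le2rG\gamma_t . \tag{9}
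$$

Hoeffding's lemma and (8) now give

$$
\mathbb E_te^{\lambda Z_{t+1}}\le\exp(\lambda\tau_tZ_t+b\gamma_t^2),\qquad b=G^2(\lambda+2r^2\lambda^2).
$$

Since $0\le\tau_t\le1$, Jensen's inequality yields $\mathbb E_{\mathbf n}e^{\lambda\tau_tZ_t}\le(\mathbb E_{\mathbf n}e^{\lambda Z_t})^{\tau_t}$. As $\tau_t\le\rho_t$, the nonnegative sequence $u_t=\log\mathbb E_{\mathbf n}e^{\lambda Z_t}$ satisfies (2). By Lemma 1,

$$
u_t\le\pi_t\lambda r^2+c_0\gamma_tG^2(\lambda+2r^2\lambda^2).
$$

This is the second bound, because $r^2$ and $G^2$ are constant multiples of $R$ and $\pi_t=O(t^{-\beta})$. $\square$

### Proof of Proposition 3

Shuffle each sample independently and uniformly, and form $\kappa$ disjoint tuples $Y_1,\dots,Y_\kappa$ from consecutive blocks. These tuples are i.i.d. with law $\mu$. Given the data, each is distributed as a uniformly chosen $\mathbf X_I$, up to order within blocks.

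Define $W'$ as $W$, with $\kappa^{-1}\sum_iH(Y_i;\cdot)$ in place of $\widehat L_{\mathbf n}$. Then $W\le\mathbb E_{\mathbf n}W'$, so by Jensen's inequality it suffices to prove both bounds for $W'$. Changing one $Y_i$ changes $W'$ by at most $2R/\kappa$. By bounded differences, the second bound thus follows from the first.

Let $J=[\inf H,\sup H]$, with midpoint $h$. Let $s_u(y;\theta)$ equal $1$ if $H(y;\theta)>u$ and $-1$ otherwise, so that $2(H-h)=\int_Js_u\,du$. The contribution of $\theta^*$ to $W'$ has mean zero. Symmetrization applied to $H-h$, followed by fact 4 conditionally on the $Y_i$, gives

$$
\mathbb EW'\le\frac2\kappa\,\mathbb E\sup_\theta\sum_i\varepsilon_i\big(H(Y_i;\theta)-h\big)
\le\frac1\kappa\int_J\mathbb E\sup_\theta\sum_i\varepsilon_is_u(Y_i;\theta)\,du\le R\eta_\kappa .\qquad\square
$$

### Proof of Theorem 1

Taking expectations in (3) and applying Propositions 1–3 gives (4), with $C=lc_0\gamma_1(1+l/\alpha)^2$.

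For (5), we may assume $R>0$. The variable $W$ depends only on the data, and the Laplace bound of Proposition 2 is deterministic. Hence, with $c=c_1\max(l/2,l^2/4)$ and for all $\lambda\ge0$,

$$
\log\mathbb Ee^{\lambda\Delta_t}\le\log\mathbb E\big[e^{\lambda W}\,\mathbb E_{\mathbf n}e^{\lambda lZ_t/2}\big]
\le\lambda\underbrace{R\Big(\eta_\kappa+\frac c{t^\beta}\Big)}_{m}+\lambda^2\underbrace{R^2\Big(\frac1{2\kappa}+\frac c{t^\beta}\Big)}_{s}.
$$

Markov's inequality with $\lambda=\sqrt{\log(1/\delta)/s}$ shows that, with probability at least $1-\delta$,

$$
\Delta_t\le m+2\sqrt{s\log(1/\delta)}\le R\left\{\eta_\kappa+\sqrt{\frac{2\log(1/\delta)}\kappa}+\frac c{t^\beta}+2\sqrt{\frac{c\log(1/\delta)}{t^\beta}}\right\}.
$$

Since $t^{-\beta}\le2\sqrt{\log(2/\delta)/t^\beta}$, this proves (5) with $D=4(c+\sqrt c)^2$. $\square$

**Remark 3.** For the recursion (1), the stationarity condition in $\mathbf A_1$ is redundant. Inequalities (8) and (9) only need $\theta^*_{\mathbf n}$ to minimize $\widehat L_{\mathbf n}$ over the convex set $\Theta$. With Lemma 1 they give $\mathbb E_{\mathbf n}Z_t\to0$, so $\mathbb E_{\mathbf n}\nabla\widehat L_{\mathbf n}(\theta_t)\to\nabla\widehat L_{\mathbf n}(\theta^*_{\mathbf n})$. This limit must vanish, because $\sum_{s\le t}\gamma_s\mathbb E_{\mathbf n}\nabla\widehat L_{\mathbf n}(\theta_s)=\theta_1-\mathbb E_{\mathbf n}\theta_{t+1}$ stays bounded while $\sum\gamma_s=\infty$.
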